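# Tight Delay Bounds for Adaptive Threshold Sparsification with Error Feedback over Memoryless Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how far adaptive thresholds can reduce the communication delay of distributed SGD with error feedback. We study the problem of Moradi Kalarde et al. (MobiHoc 2025): minimize the total delay over $T$ iterations subject to a bound on the average squared gradient norm. We consider a fixed number $M$ of devices, smooth heterogeneous losses in sufficiently high dimension, and per-coordinate delays that are i.i.d. over time with any known joint law across devices. We characterize the worst-case online optimum up to a constant factor in the accuracy, and attain it with a two-parameter policy.

Although the delay is a sum over devices, the optimum is not determined by their marginal laws. At accuracy $\kappa/\sqrt T$, for a large constant $\kappa$, and with uniform marginals, the optimal delay per model coordinate is $\Theta(1)$ if the devices' delays coincide, $\Theta(T^{1/2-1/(2M)})$ if they are independent, and $\Theta(\sqrt T)$ if two are antithetic. Every policy obeying the surrogate constraint behind AdaSparse needs $\Omega(\sqrt T)$ in all three cases. For independent $\mathrm{Beta}(\alpha,\alpha)$ delays, the optimal strategy changes at $\alpha=1-2/M$. We also prove polynomial gaps between local, coordinated, and clairvoyant policies.

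**Keywords:** Distributed Learning, Sparsification, Error Feedback, Delay, Lower Bounds

## 1 Introduction

Error feedback lets a device postpone the transmission of its gradients without losing them. When channels fluctuate, the device can therefore wait for a good one. Moradi Kalarde et al. [8] formalized this opportunity as the problem of choosing sparsification thresholds to minimize delay under a convergence constraint. They replaced that constraint by a budget on the mean squared threshold and proposed AdaSparse, in which each device manages its own budget. AdaSparse converges at rate $O(1/\sqrt T)$ and has sub-linear regret against a per-iteration benchmark.

These guarantees leave the optimum of the original problem unknown. The budget treats the devices' errors separately, whereas the model is affected by their sum. With heterogeneous data, large errors can cancel. When one device transmits alone, the cancellation is lost until the others catch up. A policy must thus balance *waiting for cheap slots* against *transmitting together*.

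We resolve this trade-off for fixed $M$ and delays that are i.i.d. over time. Our contributions are as follows:

- We propose *Rendezvous*, a policy whose convergence is controlled by the spread of the devices' last transmission times.
- We prove that it is worst-case optimal for every joint delay law, up to a constant factor in the accuracy $\delta$. This holds for small $\delta$ down to order $T^{-1/2}$, in dimension at least $1/\delta$. The lower bound covers all online threshold policies, including those that know the losses and adapt the learning rate.
- For independent channels, we give the same characterization for policies in which a device sees only its own current delay.
- We compute the optimal exponents for independent power-law delays. For independent uniform delays, we show that the surrogate constraint, local information, and causality can each cost a polynomial factor in $T$.

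## 2 Related Work

### 2.1 Adaptive Sparsification

Sahu et al. [10] analyzed error feedback with a fixed threshold. FlexFL [15] and AdaSparse [8] adapt compression to time-varying costs through virtual queues. Both work with an upper bound on the convergence error, and neither gives a lower bound on the cost of convergence. Exploiting good channel states is classical [7]. In comparison, we retain the actual convergence constraint, which couples the devices.

### 2.2 Limits of Compressed Learning

The lower bounds in [6, 13, 14] use worst-case or random compressors. Among them, [14] finds the optimal time complexity for unequal, fixed communication times and homogeneous data. The harm that heterogeneity does to error feedback is studied in [11], and [2] constructs cycles from two losses with opposite linear terms. These results do not address thresholds chosen in response to random channels.

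### 2.3 Borrowed Techniques

Our convergence proof uses the virtual iterates of [12]. When all devices transmit together, our policy is mini-batch SGD [4] with random batch sizes. Our hard instance includes a variant of the chain of Carmon et al. [3], split among devices as in [1, 5]. It also uses opposing linear terms, as in [2]. The new ingredients are the coupling of these two parts and the argument that converts synchronization into delay.

## 3 Preliminaries

### 3.1 Distributed Learning System Model

There are $M\ge2$ devices with losses $f_m:\mathbb R^n\to\mathbb R$, and $f=\frac1M\sum_m f_m$. Starting from $\mathbf w_0=\mathbf e_{m,0}=\mathbf 0$, the framework of [8] performs, in slots $t=0,\dots,T-1$,

$$\hat{\mathbf g}_{m,t}=\mathbf g_{m,t}+\mathbf e_{m,t}/\gamma_t,\qquad \tilde{\mathbf g}_{m,t}=\mathcal S_{\lambda_{m,t}}(\hat{\mathbf g}_{m,t}),\tag{1}$$

$$\mathbf e_{m,t+1}=\gamma_t(\hat{\mathbf g}_{m,t}-\tilde{\mathbf g}_{m,t}),\qquad \mathbf w_{t+1}=\mathbf w_t-\frac{\gamma_t}{M}\sum_m\tilde{\mathbf g}_{m,t}.\tag{2}$$

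Here $\mathcal S_\lambda$ keeps the entries of magnitude greater than $\lambda\in[0,\infty]$. The gradient $\mathbf g_{m,t}=\nabla f_m(\mathbf w_t)+\boldsymbol\xi_{m,t}$ uses a fresh, independent data sample. An *instance* satisfies:

**A1. Smoothness:** Each $\nabla f_m$ is $L$-Lipschitz.

**A2. Global minimum:** $f(\mathbf 0)-\min f\le\Delta$.

**A3. Bounded noise:** Given $\mathbf w_t$, the noise $\boldsymbol\xi_{m,t}$ has mean zero and second moment at most $A\|\nabla f_m(\mathbf w_t)\|^2+\sigma^2$.

**A4. Bounded similarity:** $\frac1M\sum_m\|\nabla f_m-\nabla f\|^2\le B\|\nabla f\|^2+\zeta^2$ everywhere.

We fix $M$, positive $L,\Delta,\zeta$, and nonnegative $A,B,\sigma$. In Sections 4 and 5, constants depend only on these parameters.

### 3.2 Communication Model

Sending one entry costs device $m$ a delay $d_{m,t}\in[0,\infty)$, which we call its *price*. The vectors $\mathbf d_t=(d_{1,t},\dots,d_{M,t})$ are i.i.d. copies of a vector $\mathbf d$ with known law. Its components may be dependent and differently distributed.

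For $0<r<1$, let $Q_X(r)=\min\{x:\Pr(X\le x)\ge r\}$. Then

$$\Pr(X<Q_X(r))\le r\le\Pr(X\le Q_X(r)).\tag{3}$$

We write $q_m=Q_{d_m}$.

### 3.3 Problem Formulation

We study problem (12) of [8], with expectations over all randomness:

$$\min\ \mathbb E\sum_{t,m}d_{m,t}\|\tilde{\mathbf g}_{m,t}\|_0\qquad\text{s.t.}\qquad\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf w_t)\|^2\le\delta.\tag{4}$$

Let $\mathcal F_t$ be generated by the policy's independent random seed and all prices and gradients before slot $t$. A policy chooses an $\mathcal F_t$-measurable $\gamma_t>0$. Its threshold $\lambda_{m,t}$ may depend on the instance, on $\mathcal F_t$, on all current gradients, and on

- $d_{m,t}$, for a **local** policy, such as AdaSparse;
- $\mathbf d_t$, for a **coordinated** policy;
- all current and future prices, for a **clairvoyant** policy.

We denote by $D_{\rm loc}(\delta)\ge D_{\rm co}(\delta)\ge D_{\rm cl}(\delta)$ the suprema over instances of the corresponding optimal values of (4).

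## 4 Synchronized Sparsification Design

### 4.1 Convergence Analysis

Consider a policy that uses only the thresholds $0$ and $\infty$, chosen from the prices and the seed alone. A device *flushes* when it uses threshold $0$. Let $a_{m,t}$ be one plus its last flush slot before $t$, or $0$ if there is none. Define

$$a_t^-=\min_m a_{m,t},\qquad a_t^+=\max_m a_{m,t},\qquad\rho_t=a_t^+-a_t^-.$$

**Proposition 1.** *There is a constant $c_0>0$ with the following property. Suppose that, for some $r\in(0,1]$ and all $s<t$,*

$$\Pr(a_t^-\le s\mid\mathbf w_s)\le7Me^{-r(t-s)/2}.\tag{5}$$

*Then every constant learning rate $\gamma\le c_0r$ gives*

$$\frac1T\sum_t\mathbb E\|\nabla f(\mathbf w_t)\|^2=O\Big(\frac1{\gamma T}+\gamma+\frac{\gamma^2}{T}\sum_t\mathbb E\rho_t^2\Big).$$

*Proof.* Put $G_t=\|\nabla f(\mathbf w_t)\|$, $H=\sum_t\mathbb EG_t^2$, and $\bar{\mathbf e}_t=\frac1M\sum_m\mathbf e_{m,t}$. The iterate $\tilde{\mathbf w}_t=\mathbf w_t-\bar{\mathbf e}_t$ satisfies $\tilde{\mathbf w}_{t+1}=\tilde{\mathbf w}_t-\frac\gamma M\sum_m\mathbf g_{m,t}$. By A1, A3, and A4,

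$$\mathbb Ef(\tilde{\mathbf w}_{t+1})\le\mathbb Ef(\tilde{\mathbf w}_t)-\frac\gamma2\mathbb EG_t^2+\frac{\gamma L^2}2\mathbb E\|\bar{\mathbf e}_t\|^2+O(\gamma^2)(1+\mathbb EG_t^2).$$

Summing gives

$$H\le\frac{2\Delta}\gamma+L^2\sum_t\mathbb E\|\bar{\mathbf e}_t\|^2+O(\gamma)(T+H).\tag{6}$$

We split $\bar{\mathbf e}_t/\gamma=\sum_{s<t}\frac1M\sum_m\mathbf 1\{a_{m,t}\le s\}\mathbf g_{m,s}$ into gradient and noise parts. The gradient term of slot $s$ equals $\nabla f(\mathbf w_s)$ if $s\ge a_t^+$. It has norm $O(1+G_s)$ if $a_t^-\le s<a_t^+$, and it vanishes otherwise. Hence the gradient part has norm $O(\rho_t+\sum_{s<t}\mathbf 1\{a_t^-\le s\}G_s)$. By Minkowski's inequality, (5), and Young's convolution inequality,

$$\sum_t\mathbb E\Big(\sum_{s<t}\mathbf 1\{a_t^-\le s\}G_s\Big)^2\le7M\sum_t\Big(\sum_{s<t}e^{-r(t-s)/4}\sqrt{\mathbb EG_s^2}\Big)^2=O(H/r^2).$$

Given the prices and the seed, the schedule is fixed and each device's noise terms are orthogonal. The noise part therefore has second moment $O(1)\sum_{s<t}\mathbb E[\mathbf 1\{a_t^-\le s\}(1+G_s^2)]$. By (5), these sum over $t$ to $O((T+H)/r)$. Thus

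$$\sum_t\mathbb E\|\bar{\mathbf e}_t\|^2=O(\gamma^2)\Big(\sum_t\mathbb E\rho_t^2+\frac H{r^2}+\frac Tr\Big).$$

Substitute this into (6). For small $c_0$, the terms in $H$ on the right total at most $H/2$, and $\gamma^2/r\le\gamma$. ∎

### 4.2 Rendezvous Algorithm

For $0<r\le p<1$, define

$$Y_p(\mathbf d)=\sum_m\min\{d_m,q_m(p)\},$$

$$R_{\rm co}(p,r)=Q_{Y_p(\mathbf d)}(r),\qquad R_{\rm loc}(p,r)=\min_j\Big[q_j(r)+\sum_{m\ne j}q_m(p)\Big].\tag{7}$$

Both quantities are at most $\sum_mq_m(p)$. A slot is *cheap* for device $m$ if $d_{m,t}\le q_m(p)$.

**Algorithm 1: Rendezvous$(p,r)$.** Initially no device is pending. In slot $t$:

1. If $Y_p(\mathbf d_t)\le R_{\rm co}(p,r)$, issue a *call* with probability $r/\Pr(Y_p(\mathbf d)\le R_{\rm co}(p,r))$.
2. If there is a call, all devices become pending.
3. Every pending device for which the slot is cheap flushes and ceases to be pending. The other devices send nothing.

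In the **local variant**, a device $j$ attaining the minimum in (7) issues the calls. It calls only when $d_{j,t}\le q_j(r)$, randomizing so that the call probability is $r$, and flushes immediately. The other devices become pending from the next slot.

### 4.3 Delay Upper Bound

For $T^{-1/2}<\eta\le1$ and $\bullet\in\{\rm co,loc\}$, define

$$p_z=\frac z{\eta^2T},\qquad r_z=\frac1{z\eta T},\qquad\Phi_\bullet(\eta)=\inf_{\sqrt\eta\le z\le1}\frac{R_\bullet(p_z,r_z)}{z\eta}.\tag{8}$$

In this range, $r_z\le p_z<1$. Increasing $z$ makes calls rarer but requires faster responses.

**Proposition 2.** *For $z\in[\sqrt\eta,1]$ and $\gamma=c_0/(\eta T)$, each variant of Rendezvous$(p_z,r_z)$ satisfies the constraint in (4) with $\delta=O(\eta)$. Its expected delay is at most $nR_\bullet(p_z,r_z)/(z\eta)$.*

*Proof.* Write $p=p_z$ and $r=r_z$. Charge each flush to the latest call that prompted it. In the coordinated variant, a call in slot $o$ is charged at most $\min\{d_{m,o},q_m(p)\}$ per entry by device $m$. In either variant, a call thus costs at most $nR_\bullet(p,r)$. The expected number of calls is $rT=1/(z\eta)$.

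Fix $s<t$ and put $k=t-1-s$. The event $a_t^-\le s$ means that some device does not flush in $[s,t-1]$. If the first call in this interval is in slot $t-1-j$, then none of the last $j$ slots is cheap for that device. Given $\mathbf w_s$, the probability that $a_t^-\le s$ and the interval contains a call is therefore at most

$$M\sum_{j=0}^kr(1-r)^{k-j}(1-p)^j\le Mre^{-rk/2}\sum_{j\ge0}e^{-pj/2}\le3M\frac rpe^{-rk/2}.$$

The probability of no call is at most $e^{-rk}$, so (5) holds.

If $a_t^-\le s<a_t^+$ and there is no call, some device was already pending when slot $s$ began. This has probability at most $M\sum_{j\ge0}r(1-p)^j=Mr/p$, independently of later calls. Hence

$$\Pr(a_t^-\le s<a_t^+)\le4M(r/p)e^{-rk/2}.$$

Since $\rho_t=\sum_{s<t}\mathbf 1\{a_t^-\le s<a_t^+\}$, Minkowski's inequality gives $\mathbb E\rho_t^2=O(1/(pr))=O(\eta^3T^2)$. Finally, $\gamma\le c_0r$, and all three terms in Proposition 1 are $O(\eta)$. ∎

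## 5 Lower Bound Analysis

### 5.1 Hard Instance

Given an integer $1\le K\le n/(M+1)$, let $k=\lfloor n/((M+1)K)\rfloor$ and $\ell=Kk$. Then $2\ell\ge n/(M+1)$. Choose disjoint coordinate sets $I_1,\dots,I_K$ of size $k$ (the *chain*) and $J_1,\dots,J_M$ of size $\ell$ (the *ring*). Device indices are taken modulo $M$. Put

$$x_0=2,\qquad x_j=\frac K{\sqrt\ell}\sum_{i\in I_j}w^i,\qquad y_m=\frac1{\sqrt\ell}\sum_{i\in J_m}w^i,\qquad v_m=y_m-y_{m+1}.$$

Fix nonnegative, nondecreasing $C^2$ functions $\psi,\chi$ such that:

- $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$;
- $\chi'\le1$ everywhere, $\chi'=1$ on $[0,2]$, and $\chi'=0$ outside $[-1,3]$.

Let $\varphi(0)=0$ and $\varphi'(v)=2+\operatorname{clip}(v)$, where clip is projection onto $[-1,1]$. The noiseless losses are

$$f_m(\mathbf w)=\varphi(v_m)-\frac1K\sum_{\substack{1\le j\le K\\ j\equiv m\ (\mathrm{mod}\ M)}}\psi(x_{j-1})\chi(x_j).\tag{9}$$

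The forms $x_j/\sqrt K$ and $y_m$ are orthonormal. In these coordinates the chain has a tridiagonal Hessian with bounded entries. Each gradient has at most $3\ell$ nonzero entries, all $O(1/\sqrt\ell)$. Since $\sum_mv_m=0$, the linear part of $\varphi$ cancels in $f$. Thus $f$ is minimized at $y=0$, $x_1=\dots=x_K=3$, with an initial gap of $O(1)$.

Multiplying (9) by a small constant $\beta\in(0,1]$ therefore gives A1–A4. Rescaling learning rates and thresholds shows that this multiplication only replaces $\delta$ by $\delta/\beta^2$ in (4). We absorb that factor into our constants and work with (9).

For the rest of this section, set $K=\lfloor1/(2M^2\delta)\rfloor$, which is admissible for small $\delta$ and $n\ge1/\delta$. Fix any feasible policy, and write $\Gamma(s,t]=\sum_{s<t'\le t}\gamma_{t'}$.

### 5.2 Cost of Imbalance

On the ring, $\nabla f_m$ equals $\varphi'(v_m)/\sqrt\ell$ on $J_m$, its negative on $J_{m+1}$, and zero elsewhere. By induction, these $2\ell$ entries of $\hat{\mathbf g}_{m,t}$ always have equal magnitude. A threshold sends all or none of them. In the former case we say that device $m$ *clears*.

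Let the *counter* $c_{m,t}$ be the sum of $\gamma_s\varphi'(v_m(\mathbf w_s))$ over all slots $s$ up to and including the device's last clearing before $t$. A clearing in slot $t$, following one in slot $s$, raises the counter by between $\Gamma(s,t]$ and $3\Gamma(s,t]$. For the first clearing, take $s=-1$. Define

$$Z_t=\min\{1,\ \max_mc_{m,t}-\min_mc_{m,t}\}.$$

**Lemma 1.** $Z_t\le M^5\|\nabla f(\mathbf w_t)\|$.

*Proof.* Write $\operatorname{osc}$ for maximum minus minimum over $m$. The oscillation of a cyclic sequence is at most $M$ times its largest consecutive difference. By (2), $y_m=(c_{m-1}-c_m)/M$, so $\sum_my_m=0$ and

$$\operatorname{osc}(c)\le M^2\max_m|y_m|\le M^2\operatorname{osc}(y)\le M^3\max_m|v_m|.$$

Also, $\sum_mv_m=0$ and $\partial f/\partial y_m=(\operatorname{clip}v_m-\operatorname{clip}v_{m-1})/M$. Hence

$$\min\{1,\max_m|v_m|\}\le\operatorname{osc}(\operatorname{clip}v)\le M^2\|\nabla f\|.\qquad∎$$

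### 5.3 Lower Bound on Total Round Weight

Set $s_{-1}=s_0=-1$. Let $s_i$ be the first slot such that every device has cleared in $(s_{i-1},s_i]$, and call this interval *round* $i$. There are $N$ complete rounds, possibly followed by an incomplete one. Define

$$u_0=0,\qquad u_i=\min\{1,\Gamma(s_{i-1},s_i]\},\qquad U=\sum_{i=1}^Nu_i.$$

**Lemma 2.** $\mathbb EU\ge\dfrac1{4M^2(M+1)\delta}-1$.

*Proof.* All chain derivatives are nonpositive, so each $x_j$, $j\ge1$, is nondecreasing from $0$. Let $t_0=0$, and let $t_j$ be the first $t$ with $x_j(\mathbf w_t)>1$.

For $t<t_K$, take the first $j$ with $x_j<2$. Then $\psi(x_{j-1})\chi'(x_j)=1$, so the entries on $I_j$ give $\|\nabla f(\mathbf w_t)\|^2\ge k/(M^2\ell)\ge2\delta$. Feasibility implies $\Pr(t_K<T)\ge1/2$. We now work on this event.

Call $[t_{j-1},t_j)$ *stage* $j$, and let $\Gamma_j$ be the sum of its learning rates. Before $t_j$, only device $j$ (modulo $M$) has nonzero gradient entries on $I_j$. These vanish before $t_{j-1}$ and have magnitude at most $1/\sqrt\ell$. Consequently $1<x_j(\mathbf w_{t_j})\le\Gamma_j/M$.

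In slot $t=t_j-1$, this device sends an entry on $I_j$, whose magnitude in $\gamma_t\hat{\mathbf g}$ is at most $\Gamma_j/\sqrt\ell$. Unless it cleared earlier in the stage, its ring entries are at least that large and are sent too. Thus device $j$ clears during stage $j$.

A round, complete or not, therefore meets at most $M+1$ stages. Otherwise $M$ consecutive stages would lie in it strictly before its last slot, and it would have ended earlier.

Give each stage unit mass, distributed in proportion to $\gamma_t$. Slot $t$ receives at most $\gamma_t$, because $\Gamma_j>1$. A complete round $i$ receives at most $(M+1)u_i$, and the incomplete round at most $M+1$. Hence $U\ge K/(M+1)-1$ with probability at least $1/2$, which proves the claim. ∎

### 5.4 Structure of a Round

Call round $i$ *regular* if $i<N$ and $u_{i-1}\le2u_i$. The regular rounds have total weight at least $U/2-1$.

Fix $\eta\in(0,1]$. For a slot $t$ in round $i$, define

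$$\bar Z_t=\max\{\sqrt\eta,Z_t\},\qquad V_t=\max\Big\{\sqrt\eta,\ \tfrac16\min\{1,\Gamma(s_{i-2},t]\}\Big\}.$$

Both are $\mathcal F_t$-measurable and lie in $[\sqrt\eta,1]$. Device $m$ *leads* in slot $t$ if $Z_t<1/4$ and $c_{m,t+1}-c_{m,t}\ge V_t/2$.

**Lemma 3.** *Let round $i$ be regular and $u=u_i$. Each device $m$ has a clearing slot $t^m$ in round $i$ or $i+1$ such that, with $t^*=\min_mt^m$, one of the following holds:*

*(a) $\bar Z_{t^m}\ge u/4$ for every $m$.*

*(b) Some device with $t^m=t^*$ leads in slot $t^*$, we have $u/72\le V_{t^*}\le u/2$, and $Z_{t^m}\ge u/2$ whenever $t^m>t^*$.*

*Proof.* Some device $m_0$ makes its first clearing of round $i$ in slot $s_i$. Its counter has a constant value $b$ throughout the round and is at least $b+u$ afterwards.

If $c_{m,s_i+1}\le b+u/2$, let $t^m$ be the first clearing of $m$ in round $i+1$. Comparison with $m_0$ gives $Z_{t^m}\ge u/2$.

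For all other devices, including $m_0$, let $t^m$ be the last clearing in round $i$. The minimum $t^*$ is attained by such a device $m^*$, whose counter exceeds $b+u/2$ after slot $t^*$. Comparing $m^*$ with $m_0$ gives $Z_t\ge u/2$ on $(t^*,s_i]$. Thus $Z_{t^m}\ge u/2$ whenever $t^m>t^*$.

If $\bar Z_{t^*}\ge u/4$, then (a) holds. Otherwise $c_{m^*,t^*}<b+u/4$, so this counter rises by more than $u/4$ in slot $t^*$. The rise is at most $3\Gamma(s_{i-2},t^*]$, which gives $V_{t^*}\ge u/72$. Moreover, $\sqrt\eta<u/4$ and $(u_{i-1}+u_i)/6\le u/2$, so $V_{t^*}\le u/2$. Hence $m^*$ leads, and (b) holds. ∎

The next lemma is needed only for local policies.

**Lemma 4.** *For each device $m$, $\sum_tV_t\mathbf 1\{m\text{ leads in }t\}\le12U+2$.*

*Proof.* In every round some counter has a constant value $b$. Whenever $m$ leads, its counter is within $1/4$ of $b$. Its leading rises in that round, except the last, therefore total less than $1/2$. Hence the round contributes at most $2$.

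In a complete round $i$, all its rises total at most $3\Gamma(s_{i-2},s_i]$. That round thus contributes at most $\min\{2,6\Gamma(s_{i-2},s_i]\}\le6(u_{i-1}+u_i)$. Summing over rounds proves the claim. ∎

### 5.5 Delay Lower Bound

**Proposition 3.** *There is a constant $C_1>1$ such that, if $C_1\delta\le\eta\le1$, $\eta^2T\ge C_1$, and $n\ge1/\delta$, then $D_{\rm co}(\delta)\ge n\Phi_{\rm co}(\eta)$. If the components of $\mathbf d$ are independent, then also $D_{\rm loc}(\delta)\ge n\Phi_{\rm loc}(\eta)$.*

*Proof.* Put $\theta=\eta\Phi_\bullet(\eta)$. By (7) and (8),

$$\sum_mq_m(p_z)\ge R_\bullet(p_z,r_z)\ge\theta z\qquad\text{for all }z\in[\sqrt\eta,1].\tag{10}$$

We record unusually low prices in a variable $\Lambda_t=\Lambda_t'+\Lambda_t''$, where

$$\Lambda_t'=\bar Z_t\sum_m\mathbf 1\{d_{m,t}<q_m(p_{\bar Z_t})\}.$$

With $z=V_t$, the second term for a coordinated policy is

$$\Lambda_t''=z\,\mathbf 1\{Y_{p_z}(\mathbf d_t)<R_{\rm co}(p_z,r_z)\}.$$

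For a local policy it is

$$\Lambda_t''=z\sum_m\mathbf 1\{d_{m,t}<q_m(r_z)\}+z\sum_{m\ne m'}\mathbf 1\{m\text{ leads in }t,\ d_{m',t}<q_{m'}(p_z)\}.$$

*Step 1: Low prices are rare.* Lemma 1 gives $\sum_t\mathbb E\bar Z_t^2\le T(M^{10}\delta+\eta)\le2\eta T$ for large $C_1$. Since $\mathbf d_t$ is independent of $\mathcal F_t$, (3) yields

$$\sum_t\mathbb E\Lambda_t'\le\frac M{\eta^2T}\sum_t\mathbb E\bar Z_t^2\le\frac{2M}\eta.$$

Because $zr_z=1/(\eta T)$, the coordinated term and the first local sum each have total expectation at most $M/\eta$.

For a local policy, given $\mathcal F_t$, whether $m$ leads depends only on $d_{m,t}$. It is therefore independent of $d_{m',t}$. We bound the second local sum using Lemma 4 and $p_z\le1/(\eta^2T)$. In both cases,

$$\sum_t\mathbb E\Lambda_t\le\frac{3M}\eta+\frac{M^2(12\,\mathbb EU+2)}{\eta^2T}\le\frac{3M}\eta+\frac{\mathbb EU+2}{576}\tag{11}$$

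for large $C_1$.

*Step 2: A regular round is costly unless a price is low.* For the slots in Lemma 3, we claim that

$$\sum_md_{m,t^m}+\theta\sum_{t\in\text{rounds }i,\,i+1}\Lambda_t\ge\frac{\theta u_i}{72}.\tag{12}$$

In case (a), any nonzero $\Lambda'_{t^m}$ is at least $u_i/4$. If all of them vanish, then $d_{m,t^m}\ge q_m(p_z)$ for $z=\max\{u_i/4,\sqrt\eta\}$, and (10) applies.

In case (b), put $z=V_{t^*}\ge u_i/72$. The claim is immediate if $\Lambda''_{t^*}\ne0$, or if $\Lambda'_{t^m}\ne0$ for some $t^m>t^*$. Assume that all these terms vanish. Every device with $t^m>t^*$ then pays at least $q_m(p_z)$, because $Z_{t^m}\ge z$. For a coordinated policy it follows that

$$\sum_md_{m,t^m}\ge Y_{p_z}(\mathbf d_{t^*})\ge R_{\rm co}(p_z,r_z).$$

For a local policy, the leading device $m^*$ pays at least $q_{m^*}(r_z)$, and every other device pays at least $q_m(p_z)$. The sum is at least $R_{\rm loc}(p_z,r_z)$. In both cases (10) proves (12).

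*Step 3: Summation.* Let $P$ be the sum of the prices of all clearings. Each slot occurs in (12) for at most two rounds, so

$$2P+2\theta\sum_t\Lambda_t\ge\frac{\theta(U/2-1)}{72}.$$

By (11) and Lemma 2, for large $C_1$,

$$\mathbb EP\ge\theta\Big(\frac{\mathbb EU-6}{576}-\frac{3M}\eta\Big)\ge\frac{\theta(M+1)}\eta.$$

Each clearing sends $2\ell\ge n/(M+1)$ entries. The expected delay is thus at least $n\theta/\eta=n\Phi_\bullet(\eta)$. ∎

### 5.6 Optimality of Rendezvous

**Theorem 1.** *There is a constant $C$, depending only on $M$ and the parameters of A1–A4, with the following property. For prices that are i.i.d. over time with any joint law, $CT^{-1/2}<\delta\le1/C$, and $n\ge1/\delta$,*

$$n\,\Phi_{\rm co}(C\delta)\le D_{\rm co}(\delta)\le n\,\Phi_{\rm co}(\delta/C).$$

*If the prices are also independent across devices, then*

$$n\,\Phi_{\rm loc}(C\delta)\le D_{\rm loc}(\delta)\le n\,\Phi_{\rm loc}(\delta/C).$$

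*Both upper bounds hold for every $n$ and every joint law.*

*Proof.* Apply Proposition 2 with $\eta=\delta/C$ and Proposition 3 with $\eta=C\delta$. ∎

**Remark 1.** The lower bounds concern the update (1)–(2) and the time-averaged constraint (4). The hard instance contains tied entries, which a threshold cannot separate. We make no claim about sparsifiers that break ties, servers that hold back received messages, or other feedback mechanisms such as EF21 [9].

## 6 Performance under Various Delay Distributions

In Sections 6.1 and 6.2, we take $\delta=\kappa/\sqrt T$ with fixed $\kappa>C$ and large $T$. Lower bounds on $D_{\rm co}$ and $D_{\rm loc}$ assume $n\ge1/\delta$. Constants may now depend on $\kappa$ and the price law.

### 6.1 Impact of System Heterogeneity

**Corollary 1.** *Let the prices be independent and lie in $[0,1]$, with $\Pr(d_m\le x)=\Theta(x^{\alpha_m})$ on $(0,1]$ and $\alpha_1\ge\dots\ge\alpha_M>0$. Put $\alpha_{M+1}=0$ and $S_k=\alpha_1+\dots+\alpha_k$. Then $D_\bullet(\delta)=\Theta(nT^{(1-\nu_\bullet)/2})$, where*

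$$\nu_{\rm co}=\max_{2\le k\le M+1}\frac{1-\alpha_k}{S_k},\qquad\nu_{\rm loc}=\max\Big\{0,\frac{1-\alpha_2}{S_2}\Big\}.$$

*Proof.* For a set $E$ of devices, let $F(E)$ be the larger of $Q_{\max_{m\in E}d_m}(r)$ and $\max_{m\notin E}q_m(p)$, with empty maxima equal to zero. Then $R_{\rm co}\le MF(E)$. Conversely, take $E=\{m:q_m(p)>R_{\rm co}\}$. The event $Y_p\le R_{\rm co}$ forces $d_m\le R_{\rm co}$ on $E$, so $F(E)\le R_{\rm co}$. Thus $R_{\rm co}=\Theta(\min_EF(E))$.

The two terms of $F(E)$ have orders $r^{1/\sum_{m\in E}\alpha_m}$ and $p^{1/\alpha_k}$, where $k$ is the first index outside $E$ and $x^{1/0}=0$ for $x<1$. It suffices to take $E=\{1,\dots,k-1\}$, with $k\ge2$ because $r\le p$. Therefore

$$R_{\rm co}=\Theta\Big(\min_{2\le k\le M+1}\max\{r^{1/S_{k-1}},p^{1/\alpha_k}\}\Big).$$

By (7), $R_{\rm loc}$ has the order of the term $k=2$.

For $\eta=\Theta(T^{-1/2})$, we have $p_z=\Theta(z)$ and $r_z=\Theta(\eta/z)$. For $k\le M$, we must thus minimize

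$$z^{-1}\max\{(\eta/z)^{1/S_{k-1}},z^{1/\alpha_k}\}\quad\text{over }z\in[\sqrt\eta,1].$$

If $\alpha_k\le1$, the minimum is at the crossing point $z=\eta^{\alpha_k/S_k}\ge\sqrt\eta$ and equals $\eta^{(1-\alpha_k)/S_k}$. If $\alpha_k>1$, it equals $1$, at $z=1$. For $k=M+1$, the second term is absent and the minimum is $\eta^{1/S_M}$. Hence $\Phi_\bullet(\eta)=\Theta(\eta^{\nu_\bullet-1})$, and Theorem 1 applies. ∎

**Remark 2.** For independent prices with the $\mathrm{Beta}(\alpha,\alpha)$ law used in the experiments of [8],

$$\nu_{\rm co}=\max\Big\{\frac{1-\alpha}{2\alpha},\frac1{M\alpha}\Big\}.$$

Below $\alpha=1-2/M$, the optimal order is attained by $\Theta(T^{3/4})$ calls with slow, opportunistic responses. Above it, the optimal order is attained by $\Theta(\sqrt T)$ calls answered simultaneously. Unequal laws can require an intermediate strategy. With two uniform devices and eight having $\alpha_m=0.2$, the optimum is $\Theta(nT^{7/22})$: the first two wait for a slot that suits both, and the others follow.

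### 6.2 Comparison with AdaSparse

Let $\overline{\lambda^2}=\frac1{MT}\sum_{t,m}\mathbb E\lambda_{m,t}^2$. The convergence bound in [8, Proposition 1] contains the term $2nL^2\gamma^2\overline{\lambda^2}$. With $\gamma=\Theta(T^{-1/2})$, it certifies accuracy $O(T^{-1/2})$ only under the surrogate constraint

$$n\overline{\lambda^2}=O(\sqrt T).\tag{13}$$

By [8, Corollary 2], AdaSparse satisfies (13) when prices are bounded, $n$ and its budget $\epsilon$ are fixed, and its penalty weight is proportional to $T^\mu$ with $0<\mu\le2$.

**Proposition 4.** *There is a constant $c>0$ such that the following holds on the scaled instance (9), for every admissible $K$ and integer $1\le h\le T$. Any policy, even a clairvoyant one, with a constant learning rate and $n\overline{\lambda^2}\le ch^2$ has expected delay*

$$\Omega\Big(\frac{nT}h\sum_mq_m\Big(\frac1{4h}\Big)\Big).$$

*Proof.* Form $\lfloor T/h\rfloor$ blocks of $h$ slots and fix $m$. If device $m$ never clears in a block, its threshold in the block's $j$-th slot is at least $\beta j/\sqrt n$. Such a block contributes at least $\beta^2h^3/(3n)$ to $\sum_t\lambda_{m,t}^2$. With $c=\beta^2/(24M)$, the expected fraction of these blocks is at most $1/4$.

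By (3), the expected fraction of blocks in which device $m$ sees a price below $q_m(1/(4h))$ is also at most $1/4$. Each remaining block costs it at least $2\ell q_m(1/(4h))$. Sum over $m$. ∎

Taking $h=\Theta(T^{1/4})$ gives the first column of bounds in Table 1.

**Table 1: Worst-case delay divided by $n$, at accuracy $\kappa/\sqrt T$.**

| Price law | Any policy obeying (13) | Local optimum | Coordinated optimum |
|---|---|---|---|
| Independent $\mathrm{Beta}(\alpha,\alpha)$, $\alpha\le1$ | $\Omega(T^{\frac34-\frac1{4\alpha}})$ | $\Theta(T^{\frac34-\frac1{4\alpha}})$ | $\Theta(T^{\min\{\frac34-\frac1{4\alpha},\,\frac12-\frac1{2M\alpha}\}})$ |
| Uniform on $[0,1]$, independent | $\Omega(\sqrt T)$ | $\Theta(\sqrt T)$ | $\Theta(T^{\frac12-\frac1{2M}})$ |
| Uniform on $[0,1]$, all equal | $\Omega(\sqrt T)$ | $\Theta(1)$ | $\Theta(1)$ |
| Uniform on $[0,1]$, $d_2=1-d_1$ | $\Omega(\sqrt T)$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |

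The optima in the first two rows follow from Corollary 1. In the third row, $R_{\rm co}=Mr$, so $\Phi_{\rm co}=M/(\eta^2T)$, and every coordinated policy is local. In the fourth, $Y_p\ge p$, so both quantities in (7) are $\Theta(p)$ and $\Phi_\bullet=\Theta(1/(\eta^3T))$.

### 6.3 Impact of Future Information

**Proposition 5.** *For independent uniform prices on $[0,1]$, $\delta=T^{-1/3}$, $n\ge1/\delta$, and large $T$,*

$$D_{\rm co}(\delta)=\Theta(n),\qquad D_{\rm cl}(\delta)=O(nT^{-1/(3M)}).$$

*Proof.* For $x<p$, we have $\Pr(Y_p\le x)\le x^M$. Thus $\min\{p,r^{1/M}\}\le R_{\rm co}\le Mp$, and

$$\min\Big\{\frac1{\eta^3T},\frac{(\eta T)^{-1/M}}\eta\Big\}\le\Phi_{\rm co}(\eta)\le\frac M{\eta^3T}.$$

Both sides are $\Theta(1)$ for $\eta=\Theta(T^{-1/3})$, so Theorem 1 gives the first claim.

For the second, let $\eta$ be a small constant times $\delta$. Put $W=\lceil\eta^2T\rceil$, $J=\lceil1/\eta\rceil$, and $h=JW$. Divide each complete block of $h$ slots into $J$ windows of length $W$. Select the window minimizing $\max_m\min_td_{m,t}$, and call the minimum $X$. Each device flushes at its cheapest slot in that window.

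Every device flushes within any $2h$ consecutive slots, so (5) holds with $r=1/h$. Moreover, $\rho_t\le2h$ in the selected windows and $\rho_t\le W$ elsewhere. The average of $\rho_t^2$ is therefore $O(Wh)$. With $\gamma=c_0/h$, Proposition 1 gives accuracy $O(\eta)$, so the policy is feasible.

For $x\le1/W$, a window has value at most $x$ with probability at least $(Wx/2)^M$. Hence $\Pr(X>x)\le e^{-J(Wx/2)^M}$. For larger $x$, treating one window separately gives $\Pr(X>x)\le Me^{-Wx}e^{-(J-1)2^{-M}}$. Integration yields $\mathbb EX=O(J^{-1/M}/W)$. The expected delay is at most $nM(T/h)\mathbb EX=O(nT^{-1/(3M)})$. ∎

**Remark 3.** In this setting, every feasible online policy pays $\Omega(T^{1/(3M)})$ times the clairvoyant optimum on instance (9). This is compatible with the regret bound of [8], whose benchmark optimizes one iteration at a time along the algorithm's own trajectory.

## 7 Conclusion

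We have characterized the worst-case delay of online threshold sparsification with error feedback, up to a constant factor in accuracy, for high-dimensional heterogeneous losses, a fixed number of devices, and prices that are i.i.d. over time. The optimum depends on how often the devices can transmit cheaply together, and it is attained by sending whole error buffers or nothing. A budget on squared thresholds does not capture this dependence and can lose a polynomial factor. The sharp dependence on $M$ and the case of channels with memory remain open.
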